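# The Optimal Multi-criteria Trade-off for Influence Maximization at High Confidence

Claude

*Autonomous unpublished manuscript*

## Abstract

The MaxProbInf problem asks for $k$ seeds that maximize the influence reached with probability at least $\delta$ in the Independent Cascade model. An approximation may relax the number of seeds, the influence, or the confidence. We determine the best trade-off among the three that is achievable in quasi-polynomial time when $\delta$ is a constant close to 1. Fix $b\ge1$, $\epsilon>0$ and $\delta\in[\delta_0(\epsilon),1)$. In randomized time $n^{O(\log n)}$ we find $bk$ seeds that reach a $1-e^{-b}-\epsilon$ fraction of the optimal quantile, except with probability $(1-\delta)^{1-e^{-b}-\epsilon}$. Thus $k$ seeds attain $1-1/e-\epsilon$ in both criteria at once. Neither constant can exceed $1-e^{-b}$ unless NP has randomized $n^{O(\log n)}$-time algorithms. In polynomial time we obtain $b/(1+b)-\epsilon$ in both criteria. The main tool is a quasi-polynomial approximation scheme for tail probabilities under Poisson seeding, valid at every confidence level once the budget exceeds a constant.

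## 1 Introduction

In the Independent Cascade (IC) model, a seed set $S$ influences a random number $I(S)$ of nodes. The greedy algorithm maximizes $E[I(S)]$ to within $1-1/e-\epsilon$, and this is best possible [10]. A campaign that runs only once needs a guarantee that holds with high probability. Khan, Pandurangan, Pham, Vullikanti and Zhang [11] therefore introduced MaxProbInf: choose $k$ seeds to maximize the quantile
$$M_\delta(I(S))=\max\{a:\Pr[I(S)\ge a]\ge\delta\}.$$

This objective is not submodular. The algorithm of [11] uses $O(k\log n)$ seeds, loses a factor of about $\delta$ in influence, and is compared with the optimum at confidence about $2\delta$. It therefore never certifies a confidence above $1/2$. This leaves open what can be done with the original budget when $\delta$ is close to 1.

Let $\mathrm{OPT}$ be the optimal quantile with $k$ seeds. We call a randomized algorithm a *$(b,\alpha,\beta)$-approximation* at confidence $\delta$ if, with probability at least $2/3$, it returns a set $S$ with
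$$|S|\le bk\qquad\text{and}\qquad \Pr[I(S)<\alpha\cdot\mathrm{OPT}]\le(1-\delta)^\beta .$$
Our contributions are as follows.

1. **The optimal trade-off.** For fixed $b\ge1$, $\epsilon>0$ and $\delta\in[\delta_0(\epsilon),1)$, we give an approximation with $\alpha=\beta=1-e^{-b}-\epsilon$ that runs in time $n^{O(\log n)}$ (Theorem 5.1). In that time, neither $\alpha$ nor $\beta$ can exceed $1-e^{-b}$, however small a positive constant the other is, unless $\mathrm{NP}\subseteq\mathrm{BPTIME}(n^{O(\log n)})$ (Lemma 2.1). So at high confidence, influence and confidence do not have to be traded against each other.

2. **An approximation scheme at every confidence level.** *Poisson seeding* selects each node $v$ independently with probability $1-e^{-x_v}$, where $\sum_v x_v\le k$. For fixed $\epsilon$ and $k\ge k_0(\epsilon)$, we find in time $n^{O(\log n)}$ a set of $k$ seeds that is as likely to reach $(1-\epsilon)\lambda$ nodes as the best Poisson seeding is to reach $\lambda$, up to an additive $\epsilon$ (Theorem 4.1). This objective is neither concave nor submodular.

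3. **A polynomial-time algorithm.** For the same parameters as in item 1, we obtain $\alpha=\beta=b/(1+b)-\epsilon$ in polynomial time (Theorem 5.2). With $k$ seeds this is $1/2-\epsilon$ in both criteria.

The networks are arbitrary directed graphs with arbitrary edge probabilities. The exponents in the running times are very large constants that depend on $b$, $\epsilon$ and $\delta$, so these are results about approximability rather than practical algorithms.

Two ideas drive the proofs. The first is an inequality for directed percolation (Section 3). It shows that after a few greedy choices, a seed that was unlikely to matter almost never matters through an atypical outcome of the cascade. The second is that a direction of improvement can be computed from one sampled graph and a constant number of seeds of the unknown benchmark (Section 4). These seeds can be guessed.

### 1.1 Related Work

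Zhang et al. [17] minimize the number of seeds needed to reach a target with a given probability. Their bound has a logarithmic factor and an additive error that depends on the concentration of the cascade. Simpson et al. [15] prove strong inapproximability for optimizing influence tail bounds. Maehara [13] shows that conditional value-at-risk is inapproximable for general stochastic submodular functions. The algorithms of Ohsaka and Yoshida [14] and Wilder [16] for that measure return portfolios or continuous solutions, rather than a single seed set.

Dughmi, Roughgarden and Yan [6] showed that Poisson rounding makes a coverage function concave, and optimized directly over the rounded outcome. This covers expected influence. Theorem 4.1 carries that approach to tail probabilities, where concavity fails.

We use several other known ideas: the ghost field of percolation theory [1], exhaustive sampling [3], multiplicative weights [2], and Blackwell's approachability potential [5]. Section 3 relies on a correlation inequality of van den Berg, Häggström and Kahn [4]. Lemma 3.1 is related in spirit to the Kozma–Nitzan inequality [12], recently proved for undirected graphs (see [9]), but we do not use that result.

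## 2 Preliminaries

### 2.1 Model and Problem Definition

Let $G=(V,E)$ be a directed graph with $n$ nodes. Each edge $e$ is *live* independently with probability $p(e)$. We write $s\to v$ if there is a live path from $s$ to $v$. Let $R(S)$ be the set of nodes reached from $S$, and let $I(S)=|R(S)|$. Every node may be seeded at unit cost, and $\mathrm{OPT}=\max_{|S|\le k}M_\delta(I(S))$.

The event $R(S)=R$ depends only on edges with tail in $R$. Given this event, the additional nodes reached by further seeds form a fresh cascade in $G-R$. We use this fact throughout.

For $x\in\mathbb R_{\ge0}^V$, the random set $S_x$ contains each $v$ with probability $1-e^{-x_v}$, independently of the other nodes and of the edges. Writing $x(A)=\sum_{v\in A}x_v$, the set $S_x$ misses $A$ with probability $e^{-x(A)}$.

### 2.2 Terminals and Estimation

A *terminal of strength $h$* is a new sink that receives an edge of probability $1-e^{-h}$ from every node of $V$. Given the edges of $G$, a set $S$ reaches it with probability $1-e^{-hI(S)}$. Terminals are never seeds and are not counted in $I(S)$.

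Simulation estimates bounded expectations to any inverse-polynomial accuracy, in polynomial time and with exponentially small failure probability. We assume that all such estimates succeed.

### 2.3 Hardness

**Lemma 2.1.** *Fix $\delta\in(0,1)$, $b\ge1$ and $\alpha,\beta>0$ with $\max(\alpha,\beta)>1-e^{-b}$. There is no $(b,\alpha,\beta)$-approximation at confidence $\delta$ running in time $n^{O(\log n)}$, unless $\mathrm{NP}\subseteq\mathrm{BPTIME}(n^{O(\log n)})$.*

The proof is in Appendix A.

## 3 A Decorrelation Inequality for Cascades

Suppose a seed set $X$ misses a node $g$, while another node $s$ reaches $g$. This may be a very rare event, and it could conceivably force $R(X)$ to take an unusual value. We show that it does not, apart from a small exceptional event that is the same for all $s$.

We need Theorem 3.2 of [4], with the edges reversed.

> **(BHK)** Let $g\notin X$, and let $\mathcal C$ be the set of edges on live paths ending at $g$. Conditioned on $g\notin R(X)$, any two increasing functions of $\mathcal C$ are nonnegatively correlated.

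**Lemma 3.1.** *Let $\mathcal N$ be the event $g\notin R(X)$, and let $z\in(0,1)$. There is an event $\mathcal B$ with $\Pr[\mathcal B\cap\mathcal N]\le2z$ such that, for every node $s$ and every event $\Psi\subseteq\mathcal N$ determined by the set $R(X)$,*
$$\Pr[\Psi,\ s\to g,\ \text{not }\mathcal B]\le e^{1/(2z^3)}\sqrt{\Pr[\Psi]}\cdot\Pr[\mathcal N,\ s\to g].$$

*Proof.* Explore backwards from $g$, starting with $C=\{g\}$. At each step, reveal by a fixed rule an unrevealed edge $e=(v,u)$ with $u\in C$ and $v\notin C$, and add $v$ to $C$ if $e$ is live. Stop, at time $\tau$, when no such edge remains. The history $\mathcal F_\tau$ determines both $\mathcal N$ and $\{s\to g\}$. Put
$$Z_t=\Pr[\mathcal N\mid\mathcal F_t],\qquad f_t=\Pr[\Psi\mid\mathcal F_t],\qquad \sigma_t^2=\mathrm{Var}(Z_{t+1}\mid\mathcal F_t).$$

Let $\mathcal B$ be the event that $\min_tZ_t<z$ or $\sum_t\sigma_t^2>1/z$. Stopping when $Z_t$ first drops below $z$ shows that $\Pr[\mathcal N,\ \min_t Z_t<z]\le z$. Since $E\sum_t\sigma_t^2\le1$, the second alternative has probability at most $z$. Hence $\Pr[\mathcal B\cap\mathcal N]\le 2z$.

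Assume $\Pr[\mathcal N,\ s\to g]>0$, and let $Q$ be the law conditioned on this event. Fix a history $\mathcal F_t$ of positive $Q$-probability, with next edge $e=(v,u)$. We may suppose $0<p(e)<1$, since otherwise the step changes nothing. Let $f^1$ and $f^0$ be the values of $f_{t+1}$ when $e$ is live and dead, and set
$$q=\Pr[e\text{ live}\mid\mathcal F_t,\mathcal N],\qquad q_s=Q[e\text{ live}\mid\mathcal F_t].$$
We make two observations.

- $f^1\le f^0$. If $e$ is live and $\Psi$ holds, then $v\to g$, so $v\notin R(X)$. Making $e$ dead then leaves $R(X)$ unchanged, and $\Psi$ still holds.
- $q_s\ge q$. Given $\mathcal F_t$ the edges are still independent, and $e$ is live exactly when $e\in\mathcal C$. Apply (BHK) to this event and $\{s\to g\}$.

With the Cauchy–Schwarz inequality, these give
$$E_Q\big[\sqrt{f_{t+1}}\mid\mathcal F_t\big]\le q\sqrt{f^1}+(1-q)\sqrt{f^0}=E\Big[\frac{Z_{t+1}}{Z_t}\sqrt{f_{t+1}}\,\Big|\,\mathcal F_t\Big]\le\sqrt{1+\frac{\sigma_t^2}{Z_t^2}}\,\sqrt{f_t}.$$
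So $\sqrt{f_t}\exp(-\frac12\sum_{i<t}\sigma_i^2/Z_i^2)$ is a $Q$-supermartingale. Outside $\mathcal B$, the sum in the exponent is at most $z^{-3}$. Therefore
$$E_Q[f_\tau;\ \text{not }\mathcal B]\le E_Q[\sqrt{f_\tau};\ \text{not }\mathcal B]\le e^{1/(2z^3)}\sqrt{f_0}.$$
Multiplying by $\Pr[\mathcal N,\ s\to g]$ gives the claim. ∎

Now suppose that $d$ terminals have been added. For $s\in V$, let $\mathcal E_s$ be the event that $s$ reaches a terminal outside $R(X)$, and let $m_s=\Pr[\mathcal E_s\mid R(X)]$. Call $X$ *$K$-saturating* if $\Pr[\mathcal E_s]\le K/k$ for every $s\in V$. Every superset of such a set is also $K$-saturating.

**Lemma 3.2.** *For fixed $\gamma>0$, any set can be made $(2d/\gamma)$-saturating in polynomial time by adding at most $\gamma k$ nodes.*

*Proof.* Estimate each $\Pr[\mathcal E_s]$ to within $d/(2\gamma k)$. While some estimate is at least $3d/(2\gamma k)$, add that node and estimate again. Each addition raises the expected number of reached terminals by at least $d/(\gamma k)$, and this number is at most $d$. ∎

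**Lemma 3.3.** *For all $K$, $d$ and $\xi\in(0,1)$ there is a constant $K'$ with the following property. If $X$ is $K$-saturating and $S$ is a random set, independent of the edges, with $E|S|\le k$, then*
$$\Pr[\exists s\in S:\ \mathcal E_s\text{ holds and }m_s>K'/k]\le\xi .$$

*Proof.* Markov's inequality gives $\Pr[m_s>K'/k]\le K/K'$. For each terminal $g$, apply Lemma 3.1 with $z=\xi/(4d)$ and $\Psi=\{m_s>K'/k,\ g\notin R(X)\}$. The event $\mathcal B$ does not depend on $s$, so the probability in question is at most
$$2dz+d\cdot k\cdot e^{1/(2z^3)}\sqrt{K/K'}\cdot K/k .$$
This is at most $\xi$ when $K'$ is large enough. ∎

## 4 An Approximation Scheme for Poisson Seeding

Fix $\epsilon\in(0,1/2)$. The input is $G$, a threshold $\lambda>0$, a budget $k\le n$, and a set $X_0$ of free seeds, possibly empty. Until Theorem 4.1, $X_0$ is silently added to every seed set and is not charged to the budget. All constants depend only on $\epsilon$.

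### 4.1 Reducing to finitely many types

Add a set $U$ of $d$ terminals of strength $1/\lambda$. For $T\subseteq U$, let $\phi(T)=1$ if $|T|\ge(1-e^{-1+\epsilon/2})d$, and $\phi(T)=0$ otherwise. Put $\Phi(S)=E[\phi(R(S)\cap U)]$. Given $I(S)$, the number of reached terminals is binomial. By Hoeffding's inequality, a large enough constant $d$ ensures that
$$\Pr[I(S)\ge\lambda]-\epsilon\ \le\ \Phi(S)\ \le\ \Pr[I(S)\ge(1-\epsilon)\lambda]+\epsilon.\tag{4.1}$$

Let $\gamma=\epsilon/d$ and $K=2d/\gamma$. By Lemma 3.2, find a $K$-saturating set $X$ with $|X|\le\gamma k$, and write $R=R(X)$. Take $K'\ge1$ from Lemma 3.3 with $\xi=\epsilon$, and put $\kappa=2K'$.

Given $R$, use fresh simulations to label each node *tame* or *wild*, so that tame nodes have $m_s\le\kappa/k$ and wild nodes have $m_s>K'/k$. A *sample* $\omega$ consists of the states of all edges together with these labels. Given $R$, the labels are independent of the edges.

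The *type* $T(s)$ of a tame node $s$ is the set of terminals outside $R$ that it reaches. Wild nodes have type $\emptyset$. With $T_0=R\cap U$, define
$$F(x)=E\Big[\phi\Big(T_0\cup\bigcup_{s\in S_x}T(s)\Big)\Big].$$
Lemma 3.3 shows that, whenever $x(V)\le k$,
$$F(x)\le E[\Phi(X\cup S_x)]\le F(x)+\epsilon.\tag{4.2}$$

Let $y$ be any benchmark vector with $y(V)\le k$. Increasing $y$ only helps, so assume $y(V)=k$. Put $k'=(1-2\gamma)k$ and $x^*=(1-2\gamma)y$, and couple the seed sets so that $S_{x^*}\subseteq S_y$. Since $e^{-(1-2\gamma)a}-e^{-a}\le2\gamma$ for all $a\ge0$, a given terminal is reached by $S_y$ but not by $S_{x^*}$ with probability at most $2\gamma$. A union bound over $U$, together with (4.1) and (4.2), gives
$$F(x^*)\ge\Pr[I(S_y)\ge\lambda]-4\epsilon.\tag{4.3}$$

### 4.2 A direction of improvement from one probe

List the nonempty subsets of $U$ as $T_1,T_2,\dots$ in order of nonincreasing size. Then $T_i\not\subseteq T_j$ whenever $i<j$. Let $V_j=\{s:T(s)=T_j\}$, which depends on $\omega$.

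Let $x$ be the current solution, with $x(V)=k'$. For a node $s$ and a set $J\subseteq V$, define $\psi(s,\omega,J)=0$ if $T(s)=\emptyset$. If $T(s)=T_j$, define
$$\psi(s,\omega,J)=e^{-x(V_j)}\,E_{S_x}\big[\phi(P\cup T_j)-\phi(P)\big],$$
where
$$P=T_0\ \cup\bigcup_{i<j:\ V_i\cap J\ne\emptyset}T_i\ \cup\bigcup_{i>j:\ V_i\cap S_x\ne\emptyset}T_i .$$
Since $\phi$ is monotone, $0\le\psi\le1$.

**Lemma 4.1.** $F(x^*)-F(x)\le\sum_s(x^*_s-x_s)\,E[\psi(s,\omega,S_{x^*})]$.

*Proof.* Fix $\omega$. The classes $V_j$ are disjoint, so they receive seeds independently. Change the intensities from $x$ to $x^*$ one class at a time, in increasing order of $j$. Step $j$ changes the expected value of $\phi$ by
$$\big(e^{-x(V_j)}-e^{-x^*(V_j)}\big)W_j,$$
where $W_j\ge0$ is the expectation of $\phi(P\cup T_j)-\phi(P)$ with $J=S_{x^*}$. By convexity of the exponential, this change is at most $e^{-x(V_j)}W_j\,(x^*(V_j)-x(V_j))$. Sum over $j$ and average over $\omega$. ∎

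The right-hand side depends on the whole unknown vector $x^*$. We now show that a few of its seeds carry enough information.

Given $\omega$ and $s$, draw an independent set of edge states $\omega'$. Let $D$ be the set reached from $s$ in $\omega'$ after $R$ is deleted, with $D=\emptyset$ if $s\in R$. Let $\omega^s$ take the out-edges of $D$ from $\omega'$, and all other edges and the labels from $\omega$.

The sample $\omega^s$ has the same law as $\omega$. Indeed, we can expose first the out-edges of $R$, then those of $D$, and then the rest, reading an unused coin for each edge. For a *probe* $(\omega,J)$, define the vector
$$w_s(\omega,J)=E_{\omega'}[\psi(s,\omega^s,J)].$$
The integrand vanishes unless $s$ is tame and $D$ contains a terminal. Hence
$$0\le w_s(\omega,J)\le\kappa/k\quad\text{for every }s.\tag{4.4}$$

**Lemma 4.2.** *Suppose $F(x)<F(x^*)-\epsilon$, and let $\ell=\lceil4\kappa K/\epsilon\rceil$. With probability at least $\epsilon/(4\kappa)$ over $\omega$, there is a set $J$ with $|J|\le\ell$ and*
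$$\langle x^*-x,\ w(\omega,J)\rangle\ge\epsilon/2.\tag{4.5}$$

*Proof.* Let $C(\omega)$ be the set of nodes of nonempty type in $\omega$. We claim that for every $s$ and every set $S$,
$$\psi(s,\omega^s,S)=\psi(s,\omega^s,S\cap C(\omega)).$$

Suppose $s$ has type $T_j$ in $\omega^s$, so that $T_j=D\cap U$. A node $t\in S$ affects $\psi$ only if its type in $\omega^s$ is some $T_i$ with $i<j$. Then $t$ is tame, and it has a live path in $\omega^s$ to a terminal outside $R\cup D$. No live edge of $\omega^s$ leaves $R\cup D$, so this path avoids $R\cup D$. Its edges therefore come from $\omega$, and $t\in C(\omega)$. This proves the claim.

Take $J=S_{x^*}\cap C(\omega)$, and let $Y$ be the left-hand side of (4.5). The claim gives $E[w_s(\omega,J)]=E[\psi(s,\omega,S_{x^*})]$, so $E[Y]>\epsilon$ by Lemma 4.1. By (4.4), $Y\le\kappa$. Hence $\Pr[Y\ge\epsilon/2]\ge\epsilon/(2\kappa)$.

Since $X$ is $K$-saturating, $E|J|\le K$. So $\Pr[|J|>\ell]\le\epsilon/(4\kappa)$, and the lemma follows. ∎

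### 4.3 The algorithm

Put $\eta=\epsilon/(4\kappa)$, $N=\lceil2\eta^{-2}\ln n\rceil+1$ and $\rho=\eta\,(n+1)^{-\ell}$.

**Algorithm 1: ProbeSeed**

1. Compute $X$, and start a candidate list with $X$.
2. Repeat $\lceil n\rho^{-N}\rceil$ times: set $x_s=k'/n$ for all $s$, and perform $N$ rounds of the following steps.
   - Draw $S_x$ independently $\lceil n/\epsilon\rceil$ times. Add each set $X\cup S_x$ of size at most $k$ to the list.
   - Draw a sample $\omega$ and a uniformly random set $J\subseteq V$ of size at most $\ell$.
   - Estimate each $w_s(\omega,J)$ to within $\epsilon/(8k)$, by a value $\tilde w_s\in[0,\kappa/k]$.
   - Multiply each $x_s$ by $\exp(\eta k'\tilde w_s/\kappa)$, and rescale so that $x(V)=k'$.
3. Estimate $\Phi$ to within $\epsilon/2$ for every candidate, and return the best.

**Theorem 4.1.** *For every fixed $\epsilon>0$ there are a constant $k_0$ and a randomized $n^{O(\log n)}$-time algorithm with the following guarantee. Given $G$, $X_0$, $\lambda$ and $k\ge k_0$, it returns with high probability a set $S$ with $|S|\le k$ and*
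$$\Pr[I(X_0\cup S)\ge(1-\epsilon)\lambda]\ \ge\ \max_{y\ge0,\ y(V)\le k}\Pr[I(X_0\cup S_y)\ge\lambda]-\epsilon .$$

*Proof.* If $k>n$, return $V$. Otherwise run ProbeSeed, which takes time $n^{O(\log n)}$. Let $y$ attain the maximum. Call $x$ *good* if $F(x)\ge F(x^*)-\epsilon$. Call a round *lucky* if its $x$ is good or its probe satisfies (4.5). By Lemma 4.2, each round is lucky with conditional probability at least $\rho$. So with high probability, some repetition has only lucky rounds.

Consider a lucky round in which $x$ is not good. Let $\pi=x/k'$, $\pi^*=x^*/k'$ and $v=k'\tilde w/\kappa\in[0,1]^V$. After allowing for the estimation error, (4.5) gives $\langle\pi^*-\pi,v\rangle\ge\eta$. By Hoeffding's lemma, the update changes the relative entropy $\mathrm{KL}(\pi^*\|\pi)$ by
$$-\eta\langle\pi^*,v\rangle+\ln\sum_s\pi_se^{\eta v_s}\le-\eta\langle\pi^*-\pi,v\rangle+\eta^2/8\le-\eta^2/2 .$$
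The relative entropy is nonnegative and is initially at most $\ln n$. So this cannot happen $N$ times, and some round has a good $x$.

For that $x$, Chebyshev's inequality gives $\Pr[|S_x|>(1-\gamma)k]\le1/(\gamma^2k)\le\epsilon$ once $k\ge k_0$. If $F(x)\le2\epsilon$, the candidate $X$ already has $\Phi\ge F(x)-2\epsilon$. Otherwise, by (4.2), each draw of $X\cup S_x$ is feasible and has $\Phi\ge F(x)-2\epsilon$ with probability at least $\epsilon$.

With high probability, the output therefore has $\Phi(S)\ge F(x^*)-4\epsilon$. By (4.1) and (4.3), the theorem holds with additive error $9\epsilon$. Replace $\epsilon$ by $\epsilon/9$. ∎

## 5 Multi-criteria Approximation Algorithms for MaxProbInf

Fix $b\ge1$ and $\epsilon\le1/100$ with $1/\epsilon$ an integer. Let $L=\ln\frac1{1-\delta}$, and assume $L\ge12\epsilon^{-7}$. Let $\lambda=\mathrm{OPT}$, and let $S^*$ be an optimal set, padded to size $k$. Then
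$$\Pr[I(S^*)<\lambda]\le e^{-L}.$$

It suffices to produce a list of feasible sets, one of which satisfies
$$\Pr[I(S)<a\lambda]\le q,\qquad q=e^{-aL},\tag{5.1}$$
for a given constant $a\in(\epsilon,1]$. To select from the list, estimate $\Pr[I(S)<t]$ to within $q/2$ for every listed $S$ and every integer $t\le n$. Return the set with the largest $t$ whose estimate is at most $3q/2$. Since $2q\le e^{-(a-\epsilon)L}$, this is a $(b,a,a-\epsilon)$-approximation.

We may therefore try all $n$ values of $\lambda$. We may also assume that $k$ exceeds any constant depending on $b$, $\epsilon$ and $L$, because otherwise we can list all $k$-sets.

### 5.1 A criterion for a good seed sequence

Add a single terminal $g$ of strength $L/(\epsilon\lambda)$. By Lemma 3.2, find a $(2/\epsilon)$-saturating set $X$ with $|X|\le\epsilon k$. Take $K'$ from Lemma 3.3 with $\xi=e^{-L-L/\epsilon}/8$. From now on, $R(\cdot)$ denotes the reached nodes of $V$ only.

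For $R\subseteq V$, let $D_s(R)$ be the size of the cascade of $s$ in $G-R$, which is 0 if $s\in R$. For $u>0$, define
$$c^u_s(R)=E\big[1-e^{-uLD_s(R)/\lambda}\big],\qquad \bar c^u_s(R)=\min\{c^u_s(R),K'/k\},\qquad \Lambda_u(R)=\sum_{s\in S^*}\bar c^u_s(R).$$
All three are nondecreasing in $u$ and nonincreasing in $R$, and $\Lambda_u\le K'$. Let $\mathcal U=\{\epsilon,2\epsilon,\dots,1/\epsilon\}$, a grid of $\epsilon^{-2}$ points.

The quantities $\Lambda_u(R)$ measure what $S^*$ could still add to $R$. If they are all small and $R$ is small, then $S^*$ itself is likely to fail. The next lemma makes this precise.

**Lemma 5.1.** *Let $S\supseteq X$ be fixed and $R=R(S)$. Let $\alpha,A,B\in[0,1]$ satisfy $\alpha+B+4\epsilon<1$. Then*
$$\Pr\big[\,|R|\le\alpha\lambda\ \text{ and }\ \Lambda_u(R)\le(A+uB)L\ \text{ for all }u\in\mathcal U\,\big]\le5e^{-(1-A-4\epsilon)L}.$$

*Proof.* Call $s\in S^*$ *wild* if $c_s^{1/\epsilon}(R)>K'/k$, and *tame* otherwise. Let $D^{w}$ be the number of nodes outside $R$ that are reached by wild seeds.

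When $S$ misses $g$, we have $m_s=c_s^{1/\epsilon}(R)$. By Lemma 3.3, the probability that $S$ misses $g$ and a wild seed reaches it is at most $\xi$. If $|R|\le\lambda$ and $D^w\ge\epsilon\lambda$, this event has conditional probability at least $e^{-L/\epsilon}(1-e^{-L})$. Hence
$$\Pr[|R|\le\lambda,\ D^w\ge\epsilon\lambda]\le2\xi e^{L/\epsilon}=e^{-L}/4 .$$
Call $R$ *exceptional* if $|R|\le\lambda$ and $\Pr[D^w\ge\epsilon\lambda\mid R]>1/2$. This has probability at most $e^{-L}/2$.

Fix a non-exceptional $R$ in the event of the lemma. Explore the wild seeds first, and then the tame seeds one at a time. Whatever the past, a tame seed $s$ adds a number of nodes that is stochastically at most $D_s(R)$. Let $Y=\sum_sY_s$ be the sum over tame seeds of independent copies $Y_s$ of $LD_s(R)/\lambda$. Since $\alpha+B+4\epsilon<1$,
$$\Pr[I(S\cup S^*)<\lambda\mid R]\ge\tfrac12\Pr[Y\le(B+3\epsilon)L].\tag{5.2}$$

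We bound the right-hand side by exponential tilting. Let
$$\Gamma(u)=-\ln E[e^{-uY}]=-\sum_{s\text{ tame}}\ln(1-c^u_s(R)).$$
For $u\le1/\epsilon$, each tame seed has $c_s^u\le K'/k$. So $\Gamma(u)\le\Lambda_u(R)+1$ when $k$ is large. Rounding $u$ up to the grid gives
$$\Gamma(u)\le(A+uB+2\epsilon)L\qquad\text{for }\epsilon\le u\le1/\epsilon .$$
The function $\Gamma$ is concave with $\Gamma(0)=0$, so $\Gamma'(1/\epsilon)\le\epsilon\Gamma(1/\epsilon)\le(B+2\epsilon)L$.

Let $u$ be the least point of $[\epsilon,1/\epsilon]$ with $\Gamma'(u)\le(B+2\epsilon)L$. Tilt the law of $Y$ by $e^{-uY}$. The tilted mean is $\Gamma'(u)$. Using $y^2e^{-y}\le1-e^{-y}$, the tilted variance is at most
$$\sum_s\frac{E[Y_s^2e^{-uY_s}]}{1-c_s^u}\le\frac{2\Gamma(u)}{u^2}\le\frac{6L}{\epsilon^3}.$$
By Chebyshev's inequality and $L\ge12\epsilon^{-7}$, the event $|Y-\Gamma'(u)|\le\epsilon^2L$ has tilted probability at least $1/2$. Undoing the tilt,
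$$\Pr[Y\le(B+3\epsilon)L]\ge\tfrac12\exp\big(u\Gamma'(u)-\Gamma(u)-\epsilon L\big).$$
If $u>\epsilon$, then $\Gamma'(u)\ge BL$, so $\Gamma(u)-u\Gamma'(u)\le(A+2\epsilon)L$. If $u=\epsilon$, then $\Gamma(u)-u\Gamma'(u)\le\Gamma(\epsilon)\le(A+3\epsilon)L$.

In both cases, the probability in (5.2) is at least $\frac14e^{-(A+4\epsilon)L}$. But $\Pr[I(S\cup S^*)<\lambda]\le e^{-L}$. So the non-exceptional part of the event has probability at most $4e^{-(1-A-4\epsilon)L}$. Adding the exceptional part proves the lemma. ∎

For a sequence of nodes $s_1,\dots,s_m$, put
$$R_i=R(X\cup\{s_1,\dots,s_i\}),\qquad H_u=\sum_{i=1}^m\bar c^u_{s_i}(R_{i-1}).$$

**Lemma 5.2.** *Let the sequence be independent of the edges, and let $\theta\in(0,1)$. Suppose that, with probability at least $1-e^{-L}$,*
$$\Lambda_u(R_m)\le\frac{1-\theta}{\theta}H_u+\epsilon L\qquad\text{for all }u\in\mathcal U.\tag{5.3}$$
*Then $\Pr[|R_m|\le(\theta-7\epsilon)\lambda]\le\frac12e^{-(\theta-7\epsilon)L}$.*

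*Proof.* Put $\alpha=\theta(1-6\epsilon)$, $B=(1-\theta)(1-6\epsilon)$ and $A=B+\epsilon$. Given the sequence, the process
$$\exp\Big(-uL|R_i|/\lambda+\sum_{j\le i}\bar c^u_{s_j}(R_{j-1})\Big)$$
is a supermartingale that starts at a value at most 1, because $(1-c)e^{\bar c}\le1$. Hence, except with probability $\epsilon^{-2}e^{-\alpha L}$, we have $H_u\le\alpha L+uL|R_m|/\lambda$ for all $u\in\mathcal U$.

If this bound and (5.3) both hold, and $|R_m|\le\alpha\lambda$, then $\Lambda_u(R_m)\le(A+uB)L$ for all $u\in\mathcal U$. Apply Lemma 5.1 given the sequence, noting that $1-A-4\epsilon=\alpha+\epsilon$. We obtain
$$\Pr[|R_m|\le\alpha\lambda]\le(\epsilon^{-2}+6)e^{-\alpha L}.$$
The claim follows, since $\alpha\ge\theta-6\epsilon$ and $e^{\epsilon L}\ge2(\epsilon^{-2}+6)$. ∎

### 5.2 The optimal trade-off

Together with $X$, a random $\theta$ fraction of the optimal seeds keeps nearly a $\theta$ fraction of both the quantile and the failure exponent.

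**Lemma 5.3.** *Fix $\theta\in[1/2,1)$ and let $k$ be large. Let $s_1,\dots,s_k$ be a uniformly random ordering of $S^*$, and let $m=\lceil\theta k\rceil$. Then $s_1,\dots,s_m$ satisfies the hypothesis of Lemma 5.2.*

*Proof.* Fix $u$ and $j<m$, and condition on $s_1,\dots,s_j$ and $R_0,\dots,R_j$. Seeds already used contribute nothing to $\Lambda_u(R_j)$, and the others come in random order. This has two consequences.

- The next term $\bar c^u_{s_{j+1}}(R_j)$ of $H_u$ has mean $\Lambda_u(R_j)/(k-j)$.
- We have $\Lambda_u(R_m)\le\sum_{i>m}\bar c^u_{s_i}(R_j)$. This is a sum of draws without replacement, with mean $(k-m)\Lambda_u(R_j)/(k-j)$.

All terms lie in $[0,K'/k]$. Apply Azuma's inequality to $H_u$ and Hoeffding's inequality to the sums. Except with probability $\epsilon^{-2}(k+1)e^{-k/(2K'^2)}\le e^{-L}$, for all $u\in\mathcal U$ and $j<m$,
$$H_u\ge\sum_{i<m}\frac{\Lambda_u(R_i)}{k-i}-1\qquad\text{and}\qquad\frac{\Lambda_u(R_j)}{k-j}\ge\frac{\Lambda_u(R_m)-1}{k-m}.$$
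Therefore
$$\Lambda_u(R_m)\le\frac{k-m}m(H_u+1)+1\le\frac{1-\theta}\theta H_u+2,$$
which implies (5.3). ∎

**Theorem 5.1.** *For every $\epsilon>0$ there is $\delta_0<1$ such that the following holds for every fixed $\delta\in[\delta_0,1)$ and $b\ge1$. MaxProbInf has a*
$$(b,\ 1-e^{-b}-\epsilon,\ 1-e^{-b}-\epsilon)\text{-approximation}$$
*at confidence $\delta$ that runs in time $n^{O(\log n)}$.*

*Proof.* Let $\theta=1-e^{-b}-3\epsilon$, and let $y$ equal $b-2\epsilon$ on $S^*$ and 0 elsewhere. Each node of $S^*$ lies in $S_y$ with probability at least $\theta+\epsilon$. For large $k$, we thus have $|S_y|\ge\lceil\theta k\rceil$ except with probability $e^{-L}/4$. Given its size, $S_y$ is a uniformly random subset of $S^*$. Lemmas 5.2 and 5.3 now give
$$\Pr[I(X\cup S_y)<(\theta-7\epsilon)\lambda]\le\tfrac34e^{-(\theta-7\epsilon)L}.$$

Run the algorithm of Theorem 4.1 on $G$ with $X_0=X$, threshold $(\theta-7\epsilon)\lambda$, budget $\lfloor(b-\epsilon)k\rfloor\ge y(V)$, and accuracy $\min\{\epsilon,e^{-L}/4\}$. Its output, together with $X$, has at most $bk$ nodes and satisfies (5.1) with $a=\theta-8\epsilon$. Selecting from the list gives $1-e^{-b}-12\epsilon$ in both criteria. Rescale $\epsilon$. ∎

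By Lemma 2.1, both constants are optimal for this running time, unless $\mathrm{NP}\subseteq\mathrm{BPTIME}(n^{O(\log n)})$.

### 5.3 A polynomial-time algorithm

We can also satisfy (5.3) greedily, for a smaller $\theta$. The algorithm does not know $\Lambda_u$, but it can guess a sample of $S^*$ from which to estimate it. Since $\Lambda_u$ only decreases, a constant number of guesses suffices.

Let $r$ be a large constant, $m=r\lfloor(b-\epsilon)k/r\rfloor$ and $\nu=m/k$. For large $k$ we have $\nu\ge b-2\epsilon$.

**Algorithm 2: StagedGreedy**

Choose $s_1,\dots,s_m$ in $r$ stages of $m/r$ steps each. A stage that starts after $o$ nodes have been chosen proceeds as follows.

1. Guess nodes $t_1,\dots,t_{r^2}$, and define the random variables $f_u=\frac k{r^2}\sum_l\bar c^u_{t_l}(R_o)\in[0,K']$.
2. After $i$ steps of the stage, define the deficits
$$\Delta_u(i)=\Big(\frac{if_u}k-\sum_{l=1}^i\bar c^u_{s_{o+l}}(R_{o+l-1})\Big)_+\ \le\ \frac{K'\nu}r .$$
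3. Let $s_{o+i+1}$ be a node $s$ that maximizes $\sum_{u\in\mathcal U}E[\Delta_u(i)\,\bar c^u_s(R_{o+i})]$ to within $k^{-2}$.

For every sequence of guesses, add $X\cup\{s_1,\dots,s_m\}$ to the list.

**Theorem 5.2.** *For every $\epsilon>0$ there is $\delta_0<1$ such that the following holds for every fixed $\delta\in[\delta_0,1)$ and $b\ge1$. MaxProbInf has a polynomial-time*
$$\Big(b,\ \frac b{1+b}-\epsilon,\ \frac b{1+b}-\epsilon\Big)\text{-approximation}$$
*at confidence $\delta$.*

*Proof.* There are $n^{r^3}$ sequences of guesses. The expectations in step 3 can be estimated by nested simulation, since they are Lipschitz functions of the quantities $c^u_s(R_i)$. So the running time is polynomial. Below, implied constants depend on $b$, $\epsilon$ and $L$, but not on $r$ or $k$.

If the $t_l$ are drawn independently and uniformly from $S^*$, then $f_u$ has conditional mean $\Lambda_u(R_o)$ and standard deviation at most $K'/r$. So every stage has a guess with
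$$\sum_uE|f_u-\Lambda_u(R_o)|=O(1/r).$$
Follow the branch that makes such a guess in every stage. For stage $j$, put
$$e_j=\sum_uE\big[\,|f_u-\Lambda_u(R_o)|+\Lambda_u(R_o)-\Lambda_u(R_{o+m/r})\big].$$
The differences telescope, so $\sum_je_j=O(1)$.

Let $\Pi_j(i)=\sum_uE[\Delta_u(i)^2]$ in stage $j$. Up to $k^{-2}$, the chosen node is at least as good in step 3 as the average node of $S^*$. Using $(y+z)_+^2\le y_+^2+2y_+z+z^2$, we get
$$\Pi_j(i+1)-\Pi_j(i)\le\frac2k\sum_uE\big[\Delta_u(i)\,(f_u-\Lambda_u(R_{o+i}))\big]+O(k^{-2})\le O\Big(\frac{e_j}{rk}+\frac1{k^2}\Big).$$
Hence $\Pi_j(m/r)=O(e_j/r^2+1/k)$.

By monotonicity of $\Lambda_u$ and the definition of the deficits,
$$\nu\Lambda_u(R_m)\le\sum_{\text{stages}}\frac\nu r\Lambda_u(R_o)\le H_u+\sum_{\text{stages}}\Big(\Delta_u(m/r)+\frac\nu r|f_u-\Lambda_u(R_o)|\Big).$$
Add up the last sum over all $u\in\mathcal U$. By Cauchy–Schwarz, the total has expectation $O(r^{-1/2}+rk^{-1/2})$. Choose $r$, and then the lower bound on $k$, so that this is at most $e^{-L}$.

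Markov's inequality now gives $\nu\Lambda_u(R_m)\le H_u+1$ for all $u\in\mathcal U$, except with probability $e^{-L}$. This implies (5.3) with $\theta=\nu/(1+\nu)\ge b/(1+b)-2\epsilon$. Lemma 5.2 yields (5.1) with $a=b/(1+b)-9\epsilon$. Select from the list and rescale $\epsilon$. ∎

## 6 Conclusion

At constant confidence close to 1, and in quasi-polynomial time, the influence quantile has the same approximation threshold $1-e^{-b}$ as expected influence. The same constant governs the failure exponent, and both are attained by one seed set.

The main question left open is whether Theorem 4.1, and with it Theorem 5.1, can be made polynomial. The superpolynomial cost comes only from guessing a new probe in each of $O(\log n)$ rounds. It also remains to find the exact trade-off at moderate confidence, and to treat failure probabilities that vanish with $n$.

## A Proof of Lemma 2.1

We use Feige's theorem [7] in the form given in [8]. For all constants $c,\zeta>0$, it is NP-hard to distinguish between the following two kinds of set systems on $N$ elements.

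- *Yes:* some $k$ sets cover all elements.
- *No:* for every $j\le ck$, any $j$ sets cover at most a fraction $1-(1-1/k)^j+\zeta$ of the elements.

Take $c=b$ and put $\theta=1-e^{-b}$. Choose $\zeta$ so small that $\theta+6\zeta<\min\{1,\max(\alpha,\beta)\}$. We may assume that $k$ is large, since otherwise enumeration decides the instance. By duplicating elements, we may assume $N\ge bk/\zeta$.

Create a node for every set and every element, with an edge of probability 1 from each set to each of its elements, as in [10]. In the Yes case, $k$ seeds reach all $N$ elements. In the No case, any $bk$ seeds reach at most $(\theta+2\zeta)N+bk\le(\theta+3\zeta)N$ nodes. If $\alpha>\theta+6\zeta$, the approximation algorithm already distinguishes the two cases.

Suppose instead that $\beta>\theta+6\zeta$. Let
$$L=\ln\frac1{1-\delta},\qquad y=\frac{(1+\zeta)L}{N},\qquad \rho=e^{-y},\qquad \mu=\frac y{1-\rho}.$$
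Add $N^7$ extra nodes. Give every element node and every extra node an edge of probability $1-e^{-\mu/N^7}$ to every extra node. (Rounding this probability to polynomially many bits has negligible effect.) Equivalently, each such node, once reached, makes a Poisson($\mu$) number of contacts with uniformly random extra nodes.

A Poisson($\mu$) branching process dies out with probability $\rho$. Conditioned on dying out, its mean offspring is $\mu\rho=y/(e^y-1)\le1-y/3$, for large $N$. So if it starts from $t\le N$ individuals, it dies out with probability $\rho^t$, and in that case its expected total size is $O(N^2)$.

Let $\lambda=N^3$, and let $t\le N$ be the number of reached elements plus the number of seeded extra nodes. Until it has $\lambda$ nodes, the cascade on elements and extra nodes agrees with this branching process unless a contact is repeated. A repeat has probability at most $\lambda^2/N^7=1/N$. The at most $bk$ seeded set nodes are negligible compared with $\lambda$. Therefore, for every fixed $a\in(0,1]$,
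$$\Pr[I(S)<a\lambda]=\rho^t\pm O(1/N).$$

In the Yes case we can take $t=N$. The failure probability is then $e^{-(1+\zeta)L}+O(1/N)\le1-\delta$, so $\mathrm{OPT}\ge\lambda$. Assuming without loss of generality that $\alpha\le1$, the algorithm must return a set with $\Pr[I(S)<\alpha\lambda]\le e^{-\beta L}$.

In the No case, every feasible set has $t\le(\theta+3\zeta)N$, and so
$$\Pr[I(S)<\alpha\lambda]\ge e^{-(\theta+5\zeta)L}-O(1/N).$$
The two bounds differ by a positive constant, so simulating the returned set distinguishes the cases. ∎
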